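\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Prob}{\mathbb P}

\title{Asymptotically Optimal Incentives for Myopic Agents:\\
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator who does not know what motivates a group of myopic agents can estimate their initial states and then plan as if the estimates were exact. The main theorem of Mintz et al.\ (2017) asserts that the resulting incentives approach the set of optimal incentives. We show that this theorem is false as stated. In one instance satisfying all of its assumptions, the conclusion fails for every algorithm, at all but countably many initial states in an interval. We then give a short proof of a corrected theorem. If the objective does not change with time, the conclusion holds for almost every initial state, and for every initial state when the dynamics and losses are continuous. If the objective changes, the conclusion holds under a stability condition and a margin condition, neither of which can be deleted. The proof rests on Fourier--Motzkin elimination, treats any number of agents at once, and bounds the error in the incentives linearly by the error in the estimated state.
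\end{abstract}

\section{Introduction}

Adaptive incentive design alternates between learning about agents and deciding how to spend a budget on them. A basic question is whether the decisions become optimal as observations accumulate.

Mintz et al.\ (2017) pose this question for agents who maximize a one-period utility that depends on a hidden, evolving motivational state. Their Adaptive Behavioral Multi-Agent Algorithm (ABMA) computes a maximum a posteriori (MAP) estimate of each agent's initial state and optimizes the next $n$ incentives for that estimate. Their Theorem~2 states that the distance from its output to the truly optimal set tends to zero in probability. Their Theorem~1 is the single-agent case, where the algorithm is called 2SSA.

Both statements are false, so we cannot give a simpler proof of them at full strength. We instead refute them and give an elementary proof of corrected versions.

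\subsection{Literature Review}

The original argument encodes the agents' behavior as a mixed integer linear program (MILP) and quotes the lower semicontinuity of MILP value functions. It then applies the theory of random approximations of Vogel and Lachout (2003a,b). There are two gaps. Lower semicontinuity does not make minimizers converge, and the true objective is treated as a fixed limit although it depends on the current time. Our statements and numbering refer to the arXiv version; we have not compared the text of the 2023 journal version. Li et al.\ (2023) use a related argument for a different model, about which we make no claim. We know of no earlier correction.

Our tools are classical. Lipschitz dependence of the slices of a polyhedron goes back to Hoffman (1952) and Walkup and Wets (1969). The closest earlier work to our proof is Robinson (1981), who passed from one polyhedron to a finite union. Proposition~\ref{prop:plans} is his argument with strict inequalities allowed. Daniilidis and Pang (2009) prove generic Lipschitz continuity for the much larger class of closed-valued semialgebraic maps. We need none of these theorems, because the required estimate can be read off from Fourier--Motzkin elimination (Schrijver 1986). Our consistency argument is the last step of Wald (1949). Our impossibility result uses Le Cam's two-point method (see Tsybakov 2009), applied near a decision threshold as in Hirano and Porter (2009).

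\subsection{Contributions}

First, we prove the corrected statements, Theorems~\ref{thm:fixed} and~\ref{thm:moving}, from one observation: the pairs consisting of a state and an optimal plan form a finite union of sets cut out by linear inequalities. This replaces the big-$M$ reformulations, the value function theory, posterior consistency, stochastic epi-convergence, and the separate treatment of one and many agents. The only optimization result we quote is the Karush--Kuhn--Tucker (KKT) condition.

Second, we give three counterexamples to the original statement. They show that the exceptional set in Theorem~\ref{thm:fixed} and the two added assumptions in Theorem~\ref{thm:moving} cannot be removed.

\subsection{Outline}

Section~\ref{sec:model} sets up the model and proves the elimination lemma. Section~\ref{sec:est} treats estimation. Section~\ref{sec:opt} states the original claim and proves the corrected theorems. Section~\ref{sec:ex} gives the counterexamples.

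\section{Modeling a Single Myopic Agent}\label{sec:model}

At time $t$ an agent has system state $x_t\in\mathcal X$ and motivational state $\theta_t\in\Theta$, receives an incentive $\pi_t\in\Pi$, and makes a decision $u_t\in\mathcal U$:
\[
u_t=\argmax_{u\in\mathcal U}f(h(x_t,u),u,\theta_t,\pi_t),\qquad
x_{t+1}=h(x_t,u_t),\qquad
\theta_{t+1}=g(x_t,u_t,\theta_t,\pi_t).
\]
The coordinator knows the incentives and observes $Dx_t+\nu_t$ and $Cu_t+\omega_t$ at certain times, where $C,D$ are known matrices.

Assumptions 1--10 are those of Mintz et al., with one clarification given after Assumption~7. \emph{Representable} means described by finitely many linear constraints in real and bounded integer variables, as in all of their formulations. For a function, this may refer to the graph, epigraph, or hypograph. We use the maximum norm throughout.

\begin{assumption}
$\mathcal X,\mathcal U,\Theta$ are polytopes, and $\Pi$ is bounded and representable.
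\end{assumption}

\begin{assumption}
$f=-(x;u)^\top Q(x;u)+(\theta;\pi)^\top H(x;u)+m(x,u,\theta,\pi)$, where $Q$ is positive semidefinite and $m$ is a finite sum of minima of finitely many affine functions. The agent's objective is strictly concave in $u$.
\end{assumption}

\begin{assumption}
$h$ is affine and onto $\mathcal X$. The map $g$ is onto $\Theta$ and is affine on each of finitely many pieces defined by linear inequalities.
\end{assumption}

\begin{assumption}
Each noise sequence is i.i.d., with i.i.d.\ centered components of known finite variance and a representable log-density.
\end{assumption}

\begin{assumption}
For some finite incentive sequence, noiseless observations determine $(x_0,\theta_0)$.
\end{assumption}

A \emph{cell} is the solution set of finitely many linear inequalities, each strict or weak. A set is \emph{semilinear} if it is a finite union of cells, and a function is semilinear if its graph is.

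\begin{lemma}\label{lem:elim}
Let $\mathcal C$ be a cell in the variables $(s,p)$, and let $P$ be its projection onto $s$. Then $P$ is a cell. Moreover, there is $K>0$ such that, for all $(s',p')\in\mathcal C$ and $s\in P$, some $p$ satisfies $(s,p)\in\mathcal C$ and $\|p-p'\|\le K\|s-s'\|$.
\end{lemma}

\begin{proof}
First let $p$ be a scalar. Each inequality involving $p$ gives an affine lower bound $\alpha_i(s)$ or upper bound $\gamma_j(s)$ on $p$. Thus $P$ is defined by the other inequalities together with $\alpha_i(s)\le\gamma_j(s)$, made strict if either bound is strict.

Let $K>0$ exceed the Lipschitz constants of all these bounds. We may assume $s\ne s'$, and we put $\epsilon=K\|s-s'\|$. Then $\alpha_i(s)<p'+\epsilon$ and $\gamma_j(s)>p'-\epsilon$ for all $i,j$. Hence the nonempty interval $\{p:(s,p)\in\mathcal C\}$ meets $(p'-\epsilon,p'+\epsilon)$.

For a vector $p$, eliminate its coordinates one at a time and restore them in reverse order.
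\end{proof}

Semilinear sets are closed under finite unions and complements, and by the lemma under projections. So any set defined from semilinear sets by ``and'', ``or'', ``not'', ``there exists'', and ``for all'' is semilinear. This covers representable sets and functions, as well as sums and compositions of semilinear functions. A semilinear function has finitely many affine pieces, so it is bounded on bounded sets.

\begin{proposition}\label{prop:response}
Under Assumptions 1--3, the agent's decision is a continuous semilinear function of $w=(x,\theta,\pi)$.
\end{proposition}

\begin{proof}
The objective is continuous and has a unique maximizer in the compact set $\mathcal U$. The decision therefore has a closed graph and is continuous.

Write the objective as $q(w,u)+\min_j m_j(w,u)$, with $q$ quadratic and concave in $u$ and each $m_j$ affine. Write $\mathcal U=\{u:\Xi u\le\kappa\}$. The KKT condition for concave maximization over a polyhedron (Rockafellar 1970, Sections 23 and 27) says that $u\in\mathcal U$ is optimal exactly when there are $\lambda,\mu\ge0$ with
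\[
\nabla_u q(w,u)+\sum_j\lambda_j\nabla_u m_j=\Xi^\top\mu,
\qquad \sum_j\lambda_j=1,
\]
where $\lambda_j=0$ unless $m_j$ attains the minimum, and $\mu_i=0$ unless constraint $i$ is tight. Since $\nabla_u q$ is affine and each $\nabla_u m_j$ is constant, this condition is semilinear.
\end{proof}

\section{Estimating the Initial State}\label{sec:est}

Write $z=(x_0,\theta_0)$, with true value $z^*$. Let $\Lambda_T(z)$ be the log-likelihood of $z$ minus that of $z^*$, based on the observations through time $T$. Given a prior density $\rho$, a MAP estimate $\hat z_T$ maximizes $\Lambda_T+\log\rho$.

\begin{assumption}
$\rho$ is positive on $\mathcal X\times\Theta$, and $\log\rho$ is representable.
\end{assumption}

\begin{assumption}
For every $\delta>0$, almost surely $\sup_{\|z-z^*\|\ge\delta}\Lambda_T(z)\to-\infty$.
\end{assumption}

Mintz et al.\ print this condition with the maximum outside the limit, but the proof of their Proposition~2 uses the uniform form above. Our positive results also use the uniform form. Our counterexamples satisfy it, and hence satisfy the printed form too.

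\begin{proposition}\label{prop:map}
Under Assumptions 1--7, $\hat z_T\to z^*$ almost surely.
\end{proposition}

\begin{proof}
We have $\Lambda_T(\hat z_T)\ge\log\rho(z^*)-\sup\log\rho$, which is a finite constant. By Assumption~7, for each $\delta>0$ this eventually forces $\|\hat z_T-z^*\|<\delta$.
\end{proof}

\section{Optimizing Incentives}\label{sec:opt}

\subsection{The Algorithm and the Original Claim}

Now consider a finite set $\mathcal A$ of agents. The symbols $z,z^*,\hat z_T$ denote joint states in the polytope $\Z=(\mathcal X\times\Theta)^{\mathcal A}$. A \emph{plan} $p=(p^a)_{a\in\mathcal A}$ gives each agent's incentives for times $T+1,\dots,T+n$.

\begin{assumption}
The loss $\ell^a$ for agent $a$ is a bounded representable function of its system states and decisions at those $n$ times.
\end{assumption}

\begin{assumption}
The coordinator's loss is the sum of the agents' losses.
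\end{assumption}

Mintz et al.\ also allow products, which they handle by taking logarithms. Remark~\ref{rem:product} covers that case.

\begin{assumption}
There are a finite set $V$ of vectors, compact representable sets $S_v\subseteq\Pi^n$, and a budget $\beta$. The feasible set $\Omega$ is the union of the sets $\prod_a S_{v_a}$ over the allocations $(v_a)\in V^{\mathcal A}$ with $\sum_a v_a\le\beta$.
\end{assumption}

Let $L(s,p)$ be the loss of plan $p$ when the agents begin the planning window in joint state $s$. Let $\sigma_T(z)$ be the joint state at time $T+1$ reached from $z$ under the incentives already applied. The objective at time $T$ is
\[
\Phi_T(z,p)=L(\sigma_T(z),p).
\]
By Proposition~\ref{prop:response}, $L$ is semilinear, as is $\Phi_T$ for any fixed past incentives. Both are continuous if $g$ and the $\ell^a$ are.

ABMA minimizes each agent's estimated loss over each $S_v$. It then chooses an affordable allocation with the smallest sum of these minima. This is minimization over $\Omega$ carried out in two stages, so its output satisfies
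\[
p_T\in\argmin_{p\in\Omega}\Phi_T(\hat z_T,p).
\]
We take the algorithm to be well defined: the optima it calls for exist and are selected measurably. The original theorem claims that the preceding assumptions imply
\begin{equation}\label{eq:claim}
\dist\Big(p_T,\ \argmin_{p\in\Omega}\Phi_T(z^*,p)\Big)\longrightarrow0
\quad\text{in probability.}
\end{equation}

\subsection{Sensitivity of Optimal Plans}

Let $F:\Z\times\Omega\to\mathbb R$ be semilinear, and put $M(s)=\argmin_{p\in\Omega}F(s,p)$. The graph of $M$ is
\[
\{(s,p)\in\Z\times\Omega: F(s,p)\le F(s,p'')\text{ for all }p''\in\Omega\},
\]
so it is a finite union of nonempty cells $\mathcal C_j$. If $F$ is continuous, this graph is compact, and we replace each cell by its closure, which is again a cell. Let $P_j$ be the projection of $\mathcal C_j$ onto $s$. Define the \emph{margin}
\[
r(s)=\min\{\dist(s,P_j): s\notin P_j\},\qquad \min\emptyset=\infty.
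\]

\begin{proposition}\label{prop:plans}
There is $K>0$ such that, for all $s,s'\in\Z$,
\begin{equation}\label{eq:key}
p'\in M(s')\ \text{ and }\ \|s'-s\|<r(s)
\quad\Longrightarrow\quad
\dist(p',M(s))\le K\|s'-s\|.
\end{equation}
Moreover, $r(s)\ge\dist(s,N)$ for a finite union $N$ of hyperplanes, none containing $\Z$. If $F$ is continuous, then $r>0$ everywhere.
\end{proposition}

\begin{proof}
Choose $j$ with $(s',p')\in\mathcal C_j$. Then $\dist(s,P_j)<r(s)$, so $s\in P_j$. Lemma~\ref{lem:elim} gives \eqref{eq:key}, with $K$ the largest of the constants for the cells.

Let $N$ be the union of the zero sets of the affine functions defining the $P_j$, omitting functions that are constant on $\Z$. If $s\notin P_j$, some defining inequality fails at $s$ and holds on $P_j$. Every segment from $s$ to $P_j$ therefore meets $N$, which gives $r(s)\ge\dist(s,N)$. Finally, if $F$ is continuous, each $P_j$ is compact, so $r>0$.
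\end{proof}

\subsection{Asymptotic Optimality With a Fixed Objective}

We begin with the situation that the original argument tacitly assumes.

\begin{theorem}\label{thm:fixed}
Suppose that Assumptions 1--10 hold and that $\Phi_T$ is the same nonrandom function $\Phi$ for all $T$. There are a constant $K$ and a finite union $N$ of hyperplanes, none containing $\Z$, which depend only on $\Phi$ and have the following property. If $z^*\notin N$, then almost surely, for all large $T$,
\[
\dist\Big(p_T,\ \argmin_{p\in\Omega}\Phi(z^*,p)\Big)
\le K\|\hat z_T-z^*\|\longrightarrow0.
\]
If $g$ and the $\ell^a$ are continuous, this holds for every $z^*\in\Z$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:plans} to $F=\Phi$. In both cases $r(z^*)>0$, so Proposition~\ref{prop:map} gives $\|\hat z_T-z^*\|<r(z^*)$ eventually. Now use \eqref{eq:key}.
\end{proof}

The set $N$ has prior probability zero. Thus, for a fixed objective, \eqref{eq:claim} holds for almost every initial state, even with discontinuous losses and dynamics. The same proof applies if the planning problem is frozen at one date, with given past incentives, while data continue to arrive.

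\subsection{Asymptotic Optimality With a Moving Objective}

In general the optimal plan depends on the current state, whereas Proposition~\ref{prop:map} concerns the initial state. Let $r$ now be the margin for $F=L$, for any one choice of cells. We add two assumptions that are not in the original paper.

\begin{assumption}[Stability]
For each $\epsilon>0$ there is $\delta>0$ such that, almost surely, $\sup_T\|\sigma_T(z)-\sigma_T(z^*)\|\le\epsilon$ for all $z$ with $\|z-z^*\|\le\delta$.
\end{assumption}

This holds if, in some fixed norm, the one-step state map is nonexpansive for every incentive.

\begin{assumption}[Margin]
$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\Prob\big(r(\sigma_T(z^*))\le\delta\big)=0$.
\end{assumption}

This holds if the true state eventually stays a positive distance from the hyperplanes of Proposition~\ref{prop:plans}.

\begin{theorem}\label{thm:moving}
Under Assumptions 1--12, every sequence of ABMA outputs satisfies \eqref{eq:claim}.
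\end{theorem}

\begin{proof}
Put $s_T=\sigma_T(z^*)$ and $e_T=\|\sigma_T(\hat z_T)-s_T\|$. Proposition~\ref{prop:map} and stability give $e_T\to0$ almost surely. For $\epsilon>0$ and $0<\delta<\epsilon/K$, implication \eqref{eq:key} gives
\[
\Prob\big(\dist(p_T,M(s_T))>\epsilon\big)
\le\Prob(e_T>\delta)+\Prob\big(r(s_T)\le\delta\big).
\]
Let $T\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{remark}
If $g$ and the $\ell^a$ are continuous, convergence of the excess loss needs no margin condition. The excess loss of $p_T$ is at most $2\sup_p|L(\sigma_T(\hat z_T),p)-L(s_T,p)|$. Under Assumptions 1--11 this tends to zero almost surely, by uniform continuity of $L$.
\end{remark}

\begin{remark}\label{rem:product}
Suppose $F=\prod_a F^a$ with positive semilinear factors, and ABMA is run on their logarithms. For each $a$ and $v$, split the graph of $s^a\mapsto\argmin_{S_v}F^a(s^a,\cdot)$ into cells with projections $P^a_{v,j}$. For each affordable $(v_a)$ and each $(j_a)$, form the region of all $s\in\prod_aP^a_{v_a,j_a}$ at which $(v_a)$ is an optimal allocation. Define $r$ using these regions in place of the $P_j$.

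A plan optimal at $s'$ determines such a region containing $s'$. If that region also contains $s$, applying Lemma~\ref{lem:elim} to each agent gives \eqref{eq:key}. The single-agent optimal values are piecewise affine, so the regions are Boolean combinations of polynomial inequalities. They are closed when the factors are continuous. The rest of the proof of Proposition~\ref{prop:plans} is unchanged. Both theorems therefore hold, with hyperplanes replaced by zero sets of polynomials that do not vanish identically on $\Z$.
\end{remark}

\section{Counterexamples to the Original Claim}\label{sec:ex}

\subsection{Common Model}

Take one agent, $n=1$, $V=\{0\}$, $\beta=0$, and $S_0=\Pi$, so that ABMA coincides with 2SSA. Let
\begin{gather*}
\mathcal X=\{0\},\qquad h=0,\qquad \mathcal U=[-3,3]^2,\qquad
\pi=(d,b)\in\Pi=\{-1,1\}\times[-1,1],\\
f=-u_1^2-u_2^2+2\theta u_1+2du_2.
\end{gather*}
The set $\Theta$ will be an interval in $[-3,3]$, with the uniform prior. The agent's decision is then $(\theta_t,d_t)$. At every $t\ge0$ the coordinator observes $\theta_t+\omega_t$, where the $\omega_t$ are independent with density $e^{-|\omega|}/2$. We write $\theta^*$ for the true initial state.

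In each example $g$ is continuous, piecewise affine, and onto, and $\ell$ is bounded and representable. All of Assumptions 1--10 except Assumption~7 are then immediate.

The coordinate $d$ will affect neither the state nor the data. The coordinate $b$ does not affect the one-period loss, so any prescribed value of $b$ is a valid way to break ties. The examples therefore apply whether or not the algorithm's recommendations are implemented. A plan with a suboptimal $d$ is at distance $2$ from the optimal set.

\begin{lemma}\label{lem:excite}
Let $\Delta_t(\theta)$ be the state at time $t$ starting from $\theta$, minus the state starting from $\theta^*$. Suppose that, on each set $\{|\theta-\theta^*|\ge\delta\}$ with $\delta>0$, the functions $\Delta_t$ converge uniformly to a function $\Delta$ bounded away from zero. Then Assumption~7 holds.
\end{lemma}

\begin{proof}
The functions $A_T(c)=(T+1)^{-1}\sum_{t=0}^T(|\omega_t|-|\omega_t-c|)$ are $1$-Lipschitz. By the strong law at rational $c$, they almost surely converge uniformly on $[-6,6]$ to $1-|c|-e^{-|c|}$. This limit is continuous, and negative for $c\ne0$. Also,
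\[
\Big|\frac{\Lambda_T(\theta)}{T+1}-A_T(\Delta(\theta))\Big|
\le\frac1{T+1}\sum_{t=0}^T|\Delta_t(\theta)-\Delta(\theta)|,
\]
which tends to zero uniformly on $\{|\theta-\theta^*|\ge\delta\}$. The supremum of $\Lambda_T/(T+1)$ over that set thus has a negative upper limit.
\end{proof}

\subsection{A Fixed Objective With a Step Loss}

The first example uses a threshold loss of the kind in the weight loss study of Mintz et al.

\begin{proposition}\label{prop:step}
Let $\Theta=[-1,1]$, $g=\theta$, $\theta^*=0$, and
$\ell(u)=-u_2-3\cdot\mathbf 1\{u_1+u_2\le-1\}$.
Then Assumptions 1--11 hold and $\Phi_T$ does not depend on $T$, but \eqref{eq:claim} fails.
\end{proposition}

\begin{proof}
The loss is representable, since
\[
\ell(u)=\min\{-u_2-3y: y\in\{0,1\},\ u_1+u_2+1\le7(1-y)\}.
\]
The state is constant, so stability holds and Lemma~\ref{lem:excite} applies.

The choice $d=1$ has loss $-1$. The choice $d=-1$ has loss $-2$ if $\theta\le0$ and loss $1$ otherwise. So $d=-1$ is optimal at $\theta^*$, but the algorithm returns $d=1$ whenever its estimate is positive. For even $T$, the MAP estimate is the median of $\omega_0,\dots,\omega_T$, projected onto $[-1,1]$. It is positive with probability $1/2$.
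\end{proof}

Here the objective is lower semicontinuous and the estimate is consistent. These are exactly the two properties from which the original proof draws its conclusion. They do not prevent the optimal value from jumping upward next to $\theta^*$.

\subsection{Unstable Dynamics With a Continuous Loss}

\begin{proposition}\label{prop:unstable}
Let $\Theta=[0,1]$, $g=\min\{2\theta,1\}$, $\theta^*=0$, and $\ell(u)=|u_1-\frac12-u_2|$. Then Assumptions 1--10 and 12 hold, but \eqref{eq:claim} fails.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:excite} applies with $\Delta=1$. The choice $d=-1$ is optimal for current states in $[0,\frac12]$, and $d=1$ for those in $[\frac12,1]$. With the corresponding two cells, the true state $0$ always has margin $\frac12$.

Up to a constant, the log-posterior is $-\sum_{t=0}^T|\omega_t-\min\{2^t\theta,1\}|$. Suppose $\omega_T\ge1$. On $[0,2^{-T}]$ the last term has slope $2^T$, while the others together are $(2^T-1)$-Lipschitz. The log-posterior is strictly increasing there, so every MAP estimate is at least $2^{-T}$. The estimated state at time $T+1$ is then $1$, and the algorithm wrongly returns $d=1$. For every $T$, this happens with probability at least $\Prob(\omega_T\ge1)=1/(2e)$.
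\end{proof}

\subsection{An Instance Where Every Algorithm Fails}

The preceding failures occur at one initial state. In the last example, the incentives sweep a decision threshold across a whole interval. Put $c_t=\sin\log(t+1)$ and apply $b_t=c_t-c_{t+1}$, noting that $|b_t|\le1/(t+1)$.

\begin{theorem}\label{thm:impossible}
Let $\Theta=[-3,3]$, let $g$ be the projection of $\theta+b$ onto $\Theta$, and let $\ell(u)=|u_1-u_2|$. Then Assumptions 1--11 hold for every $\theta^*\in(-1,1)$. For any rule that computes $p_T$ from the observations through time $T$, statement \eqref{eq:claim} holds for at most countably many $\theta^*\in(-1,1)$.
\end{theorem}

\begin{proof}
Stability holds because $g$ is nonexpansive in $\theta$. The number $\theta_{t+1}+c_{t+1}$ is the projection of $\theta_t+c_t$ onto $[c_{t+1}-3,c_{t+1}+3]$, and these intervals have intersection $[-2,2]$. Hence $\theta_t+c_t$ converges, uniformly in $\theta_0$, to the projection of $\theta_0$ onto $[-2,2]$. Lemma~\ref{lem:excite} applies. For $|\theta_0|<1$ we have $\theta_t=\theta_0-c_t$, so the optimal $d$ in the plan $p_T$ is the sign of $\theta_0-c_{T+1}$ whenever this is nonzero.

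Fix a rule. Let $E_k$ be the set of initial states in $(-1,1)$ at which, for each $T\ge k$, the rule chooses a suboptimal $d$ with probability at most $1/4$. Every state satisfying \eqref{eq:claim} lies in some $E_k$, so it suffices to show that each $E_k$ is finite.

If $E_k$ is infinite, it contains $\theta<\theta'$ with $\eta=\theta'-\theta$ arbitrarily small. Since the sine has period less than $7$, there is $\tau\in[2/\eta,\,2e^7/\eta]$ with $\sin\log\tau=(\theta+\theta')/2$. Put $T=\lceil\tau\rceil-2$, which is at least $k$ for small $\eta$. Then
\[
|c_{T+1}-\sin\log\tau|<1/\tau\le\eta/2,
\]
so $\theta<c_{T+1}<\theta'$. The rule therefore chooses $d=1$ with probability at most $1/4$ under $\theta$, and at least $3/4$ under $\theta'$.

However, the Kullback--Leibler divergence between the two laws of the observations is
\[
\mathrm{KL}=(T+1)(\eta+e^{-\eta}-1)\le\tau\eta^2/2\le e^7\eta.
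\]
By Pinsker's inequality (Tsybakov 2009, Chapter 2), the two probabilities of any event differ by at most $\sqrt{\mathrm{KL}/2}$. For small $\eta$ this is less than $1/2$, a contradiction.
\end{proof}

Thus the original statement cannot be rescued by assuming continuous losses, discarding a null set of initial states, or changing the algorithm.

\section{Conclusion}

Under the assumptions of Mintz et al.\ (2017), consistent estimation of the initial state does not make the incentives approach the optimal set. What holds is the deterministic bound \eqref{eq:key}: once the error in the state is smaller than the margin, the error in the plan is at most a constant multiple of it. Both corrected theorems follow from this bound in a few lines. The counterexamples concern the asymptotic guarantee and do not bear on the finite-horizon simulations in the original paper.

\section*{References}
\begingroup\small
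\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Daniilidis A, Pang CHJ (2009) Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373.

Hirano K, Porter JR (2009) Asymptotics for statistical treatment rules. \emph{Econometrica} 77:1683--1701.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49:263--265.

Li Q, Gavin KL, Voils CI, Mintz Y (2023) An adaptive optimization approach to personalized financial incentives in mobile behavioral weight loss interventions. arXiv:2307.00444.

Mintz Y, Aswani A, Kaminsky P, Flowers E, Fukuoka Y (2017) Behavioral analytics for myopic agents. arXiv:1702.05496. Journal version: \emph{Eur. J. Oper. Res.} 310 (2023), doi:10.1016/j.ejor.2023.03.034.

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14:206--214.

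Rockafellar RT (1970) \emph{Convex Analysis} (Princeton University Press).

Schrijver A (1986) \emph{Theory of Linear and Integer Programming} (Wiley).

Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation} (Springer).

Vogel S, Lachout P (2003a) On continuous convergence and epi-convergence of random functions. Part I: Theory and relations. \emph{Kybernetika} 39:75--98.

Vogel S, Lachout P (2003b) On continuous convergence and epi-convergence of random functions. Part II: Sufficient conditions and applications. \emph{Kybernetika} 39:99--118.

Wald A (1949) Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20:595--601.

Walkup DW, Wets RJ-B (1969) A Lipschitzian characterization of convex polyhedra. \emph{Proc. Amer. Math. Soc.} 23:167--173.

\endgroup
\end{document}
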